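# Worst-Case Limits of Dependency Parsing with First-Order Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhillon et al. (2012) estimate, and re-rank parses with, a model in which each word has one of $k$ hidden states, drawn given its head's state and the direction of the arc. We determine how well a tree can be recovered from a sentence generated by such a model, allowing the best parameters and the best parser and taking the worst case over trees. Let $m$ be the sentence length, and let each word have at most $\Delta$ dependents, where $2\le\Delta\le m$. For projective trees and sufficiently long sentences, the optimal attachment error is $\Theta(\min\{1,\Delta/k\})$, and the optimal error in re-ranking $n$ candidates is $\Theta(\min\{1,n/k\})$. When arcs may cross, the attachment error is $\Theta(\min\{1,\sqrt{\Delta m/k}\})$. The re-ranking error, with no limit on dependents and $m\ge n+3$, is then $\Theta(\min\{1,n/\sqrt k\})$. Recovering the whole tree with constant probability takes $\Theta(m)$ states in the projective case and $\Theta(\Delta m^3)$ states in general. The lower bounds hold for every vocabulary, under tree distributions that do not depend on the model's parameters.

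## 1 Introduction

Hidden states let a generative model pass information between words through a small channel. The size of that channel is a central design choice, and it is usually made on development data (Narayan and Cohen, 2016). Theory has concentrated on estimating the parameters at a given size (Hsu et al., 2008; Foster et al., 2012) and on whether they are identifiable (Hsu et al., 2012).

Dhillon et al. (2012) brought spectral estimation to a first-order dependency model with one hidden state per word. The model gives the probability of a sentence given a tree. They used this probability to help re-rank $n$-best lists, reported attachment accuracy and complete match, and proposed an end-to-end parser as future work. Better estimation can take such a parser only as far as the model allows, since even with exact parameters a sentence may not reveal the tree that generated it.

In this paper we find that limit for attachment accuracy, complete match and re-ranking. Throughout, the sentence is generated by a $k$-state model, the model and the parser are chosen together, and performance is measured on the worst tree of a class. Table 1 summarizes the results.

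| | Projective trees | Crossing arcs allowed |
|---|---|---|
| Attachment error | $\Theta(\min\{1,\Delta/k\})$ | $\Theta(\min\{1,\sqrt{\Delta m/k}\})$ |
| Re-ranking error | $\Theta(\min\{1,n/k\})$ | $\Theta(\min\{1,n/\sqrt k\})$ |
| States for complete match | $\Theta(m)$ | $\Theta(\Delta m^3)$ |

Table 1: Optimal worst-case performance with $m$ words, $k$ states, lists of $n\ge2$ trees and at most $\Delta$ dependents per word, $2\le\Delta\le m$. **Note:** 1) The first two rows assume $m\ge4k+\Delta+n$ on the left and $m\ge\max\{6,n+3\}$ on the right. 2) The re-ranking entry on the right places no limit on dependents. 3) The last row is for large $m$ and a fixed success probability in $(0,1)$.

The closest work in parsing encodes trees as tag sequences. Amini et al. (2023) encode every projective tree with 8 tags, and Gómez-Rodríguez et al. (2023) give a direct encoding with 16. An arbitrary tree can be encoded with $m$ tags by writing down the position of each head. Counting trees therefore cannot show a need for more than constantly many states in the first case, or $m$ in the second. These encoders inspect the tree, whereas the latent variable model labels a head without knowing its dependents and labels siblings independently. Our lower bounds measure the cost of those restrictions.

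Adjacency labeling is also related. Kannan et al. (1988) label each node with its own identifier and its parent's, and Fraigniaud and Korman (2009) study randomized labels of constant size. With random identifiers, the first scheme is a model of our kind. A union bound then gives attachment error $O(m/\sqrt k)$ and complete match with $O(m^4)$ states. We show that this is optimal for unrestricted trees, and we improve it to the optimum when trees are projective or dependents are limited.

More recently, Naor and Pekel (2023) proved a square-root limit for adjacency labels under adaptive attack, akin to that of Gilbert et al. (1974) for authentication codes. Our non-projective lower bound has a similar flavor, in that it plays two kinds of failure against each other. Their encoders see the graph and their adversary seeks one false edge, so their bounds concern a different quantity. One of our constructions uses a counter with a random starting point, an idea analyzed by Dillinger et al. (2023) for generating identifiers. We know of no earlier tight bounds for the quantities in Table 1.

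Section 2 defines the model and the three measures. Sections 3 and 4 give the constructions and theorems for projective and non-projective trees. Section 5 discusses their scope, and all proofs are in the appendix.

## 2 The latent variable dependency model

### 2.1 Notation

A tree $\tau$ on words $1,\dots,m$ has a root, and every other word $v$ has a head $pa(v)$. The direction $d(v)$ is $R$ if $pa(v)<v$ and $L$ otherwise. The *length* of the arc is $|v-pa(v)|$. The *valence* of a tree is the largest number of dependents of any word. A tree is *projective* if the descendants of each word, itself included, form an interval.

A $k$-state model consists of:

- a distribution $\pi$ for the state of the root;
- transition probabilities $t_L(h'\mid h)$ and $t_R(h'\mid h)$;
- emission probabilities $o(x\mid h)$ over a finite vocabulary of any size.

As in Equation 2 of Dhillon et al. (2012),

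$$p(x,h\mid\tau)=\pi(h_{\rm root})\prod_{v\ne{\rm root}}t_{d(v)}(h_v\mid h_{pa(v)})\prod_{v}o(x_v\mid h_v).\tag{1}$$

We write $\phi(x)=1-e^{-x}$. For $x\ge0$ and $0\le\beta\le1$, concavity gives

$$\phi(\beta x)\ge\beta\phi(x),\qquad \phi(x)\ge\tfrac12\min\{1,x\}.\tag{2}$$

### 2.2 Measures of performance

A *parser* is any rule, possibly randomized, that reads the sentence and assigns each word a head or marks it as the root. A *re-ranker* reads the sentence and a list of $n\ge2$ distinct trees containing the true one, and selects a tree. Both know the model and have unlimited computation. For a class $\mathcal T$ of trees on $m$ words, define:

- $\mathrm{Err}(k,\mathcal T)$: the infimum, over $k$-state models and parsers, of the maximum over $\tau\in\mathcal T$ of the expected fraction of wrong heads.
- $\mathrm{Comp}(k,\mathcal T)$: the supremum, over $k$-state models and parsers, of the minimum over $\tau\in\mathcal T$ of the probability that all heads are right.
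- $\mathrm{Rank}(k,n,\mathcal T)$: the infimum, over $k$-state models and re-rankers, of the maximum probability of selecting a wrong tree. The maximum is over lists of $n$ trees from $\mathcal T$ and true trees in the list.

We do not require a parser to output a member of $\mathcal T$. Replacing its output by the nearest member at most doubles the number of wrong heads and preserves complete matches.

## 3 Projective trees

We first describe a model, then a linear-time parser for it, and then state that no model does substantially better. In all our constructions each state emits its own distinct word, so the parser sees the states.

### 3.1 A model with counters and check bits

Assume $k\ge72$ and let $q=\lfloor k/72\rfloor$. Each word carries three quantities.

- **A turn count** $\rho(v)$. The root has $\rho=0$. Otherwise $\rho(v)$ is whichever of $\rho(pa(v))$ and $\rho(pa(v))+1$ is even if $d(v)=R$, and whichever is odd if $d(v)=L$.
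- **A counter** in $\{1,\dots,2q\}$. The root has counter $2q$. If the head's counter is $c>1$, the dependent's is $c-1$. If it is $1$, the dependent *restarts* at a uniformly random value in $\{q+1,\dots,2q\}$.
- **A check bit**, which is fair and independent of everything else.

The *key* of a word is its counter together with its check bit. The state of a non-root word is

$$(\rho(v)\bmod 6,\ \text{key of }v,\ \text{key of }pa(v)).$$

The root has two states of its own, one for each value of its bit. This is a model of the form (1). There are $3q-1$ possible pairs of head and dependent counters, so it has $24(3q-1)+2\le k$ states.

### 3.2 Parsing algorithm

Starting from a non-root word $v$, follow arcs upward for as long as they have direction $d(v)$. The word reached is the *origin* of $v$. A *fan* consists of an origin and all the words of one direction that have that origin. These words are the fan's *members*. Each non-root word is a member of exactly one fan, and its head is the origin or another member.

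The turn counts reveal the fans exactly (Lemma 1 in the appendix). Inside a fan, the parser uses a stack. The counters keep false matches far apart on the stack, and the check bits let the parser recover after accepting one.

**Algorithm 1** Parsing a projective tree from its states.

1. Locate the root and set its turn count to $0$. Recover all other turn counts from their residues, using $|\rho(v+1)-\rho(v)|\le2$.
2. For each non-root word $v$, read $d(v)$ from the parity of $\rho(v)$. Its origin is the root if $\rho(v)=0$. Otherwise it is the nearest word with a smaller turn count on the side where the head of $v$ lies.
3. For each fan, start a stack containing the origin. For each member $v$, in order of increasing distance from the origin:
   - pop until the key of the top word equals the head key recorded in the state of $v$;
   - attach $v$ to the top word, and push $v$.

### 3.3 Error bounds

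Let $\mathcal P_m(\Delta)$ be the class of projective trees on $m$ words with valence at most $\Delta$.

**Theorem 3.1.** *Let $\Delta\ge2$ and $\mathcal P=\mathcal P_m(\Delta)$. For $k\ge72$ and $q=\lfloor k/72\rfloor$, the model of Section 3.1 achieves*

$$\mathrm{Err}(k,\mathcal P)\le\frac{2\Delta}{q},\qquad \mathrm{Comp}(k,\mathcal P)\ge2^{-m/q},\qquad \mathrm{Rank}(k,n,\mathcal P)\le\frac{n-1}{q}.\tag{3}$$

*Conversely, for every $k\ge1$,*

$$\mathrm{Err}(k,\mathcal P)\ge\frac{\Delta-1}{4(2k+\Delta-1)}\quad\text{if }m\ge2k+\Delta,\tag{4}$$

$$\mathrm{Comp}(k,\mathcal P)\le2^{-\lfloor m/(2k+1)\rfloor},\tag{5}$$

$$\mathrm{Rank}(k,n,\mathcal P)\ge\frac14\,\phi\!\left(\frac{n-1}{4k}\right)\quad\text{if }m>\max\{4k,n\}.\tag{6}$$

*Proof.* See Sections 7.1 and 7.2. □

The first two bounds in (3) are attained by Algorithm 1. The third is attained by selecting the tree with the largest $p(x\mid\tau)$, the score that Dhillon et al. (2012) estimate.

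It is elementary that $2m$ states suffice for complete match, since depths and directions determine a projective tree. The theorem also gives the decay with fewer states: for $k\ge72$ and $m>2k$, the best probability of a complete match is $e^{-\Theta(m/k)}$.

## 4 Non-projective trees

When arcs may cross, a parser must also distinguish a head from the head's siblings. Siblings receive different states only if the transitions are spread out. But spread-out transitions make the dependents of unrelated heads look alike. The next model balances these two effects.

### 4.1 A shift register model

Fix integers $b>s\ge1$. A state is a string of $b$ bits together with a flag marking the root. The root's string is uniformly random. A dependent's string is $s$ fresh random bits followed by the first $b-s$ bits of its head's string, as in a walk on a de Bruijn graph.

The *key* of a word is the first $b-s$ bits of its string, so each dependent displays its head's key. Given a bound $\ell$ on arc length, the parser attaches each non-root word to any other word within distance $\ell$ that has the displayed key.

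### 4.2 Error bounds

Let $\mathcal N_m$ be the class of all trees on $m$ words. Let $\mathcal N_m(\Delta,\ell)$ consist of those with valence at most $\Delta$ and arcs of length at most $\ell$. Taking $\ell=m$ leaves the lengths unrestricted.

**Theorem 4.1.** *There is an absolute constant $\gamma>0$ such that the following holds. Let $2\le\Delta\le\ell\le m$ and $\ell\ge6$. Put $\mathcal N=\mathcal N_m(\Delta,\ell)$ and $\eta=\sqrt{\Delta\ell/k}$. Then*

$$\gamma\min\{1,\eta\}\le\mathrm{Err}(k,\mathcal N)\le12\eta,\tag{7}$$

$$1-12m\eta\le\mathrm{Comp}(k,\mathcal N)\le\exp\big(-\gamma m\min\{\eta,1/\ell\}\big).\tag{8}$$

*For all $k\ge2$, $n\ge2$ and $m\ge n+3$,*

$$\frac1{16}\,\phi\!\left(\frac{n-1}{2\sqrt k}\right)\le\mathrm{Rank}(k,n,\mathcal N_m)\le\frac{n-1}{\lfloor\sqrt{k/2}\rfloor}.\tag{9}$$

*Proof.* See Sections 7.3 and 7.4. □

Since $m\ge\ell$, (8) gives $1-\mathrm{Comp}(k,\mathcal N)=\Theta(\min\{1,m\eta\})$. For $n=2$ and $m=5$, the lower bound in (9) uses trees with at most one pair of crossing arcs. Thus a single crossing already changes the re-ranking rate from $1/k$ to $1/\sqrt k$.

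**Corollary 4.2.** *Fix $\alpha\in(0,1)$. For large $m$ and $2\le\Delta\le m$, the least $k$ with $\mathrm{Comp}\ge\alpha$ is $\Theta(m)$ for $\mathcal P_m(\Delta)$ and $\Theta(\Delta m^3)$ for $\mathcal N_m(\Delta,m)$. The constants depend only on $\alpha$.*

*Proof.* See Section 7.5. □

## 5 Discussion and Future Work

Each impossibility result is proved for an explicit distribution over trees, or over lists, that depends only on the numerical parameters in its statement. The parser may know this distribution and may even see the hidden states. Under these distributions, a prior over trees, a larger vocabulary or a better estimator cannot overcome the bounds.

Giving the transitions more information about the tree can overcome them. The four bits of Gómez-Rodríguez et al. (2023) record a word's direction, whether it is its head's outermost dependent on that side, and whether it has left and right dependents. If transitions may depend on these bits, 16 states identify every projective tree. Our lower bounds also do not cover models in which a state decides when to stop generating dependents, such as the head automata that Dhillon et al. (2012) mention as an extension.

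The results concern sentences generated by (1) and worst-case trees. They do not bound scores on a particular treebank, and we have not optimized the constants. Our constructions also fail the rank conditions used in spectral estimation. For fixed $m$, the error of a fixed parser is continuous in the parameters, so $\pi$ can be made positive and both transition matrices invertible at arbitrarily small cost. Whether well-conditioned models attain the same rates is open. So is the optimal attachment error for mildly non-projective classes with long arcs, such as 2-planar trees.

## 6 Conclusion

We determined, up to constant factors, the worst-case attachment and re-ranking errors of first-order latent variable dependency models, and the number of states they need for complete match. Projective trees need linearly many states for complete match, although a constant number of tags can encode them. With crossing arcs the requirement is cubic in the sentence length at bounded valence, and quartic with no bound on valence.

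## 7 Appendix

For the impossibility results we use two standard facts. Worst-case performance is no better than average performance under any distribution on the class. Giving the parser side information can only help it. The side information will always include the hidden states, after which the words carry nothing further about the tree.

### 7.1 Guarantees for projective trees

**Lemma 1.** *On a projective tree, steps 1 and 2 of Algorithm 1 recover all turn counts, directions and origins.*

*Proof.* Let $w$ be the lowest common ancestor of $v$ and $v+1$. If $v\ne w$, let $u$ be the dependent of $w$ whose subtree contains $v$. Then $v$ is the last word of that subtree, so by projectivity every arc from $u$ down to $v$ has direction $R$. Hence $0\le\rho(v)-\rho(w)\le2$. The same bound holds for $v+1$, using $L$ in place of $R$. So $|\rho(v+1)-\rho(v)|\le2$, and the residues modulo 6 determine these differences.

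If $\rho(v)=0$, all arcs above $v$ have direction $R$, and its origin is the root. Otherwise its origin $u$ has $\rho(u)=\rho(v)-1$. Any word strictly between $u$ and $v$ lies in the subtree of a dependent of $u$ with direction $d(v)$. That dependent has turn count $\rho(v)$, and turn counts never decrease down the tree. So $u$ is the nearest word on that side with a smaller turn count. □

**Lemma 2.** *Along any possible sequence of counter transitions, equal values are more than $q$ steps apart. A word and a fixed proper descendant of it have equal counters with probability at most $1/q$.*

*Proof.* Returning to a value requires a restart. A restart raises the counter by at least $q$, and every other step lowers it by one. This proves the first claim.

For the second, condition on the ancestor's counter $c$, and let the descendant be $j$ steps below. If its counter is $c$ and the last restart was at step $i$, that restart landed on $c+j-i\in\{q+1,\dots,2q\}$. This confines $i$ to $q$ consecutive values. At most one of those steps can be a restart, so their restart probabilities sum to at most one. A restart lands on the required value with probability $1/q$. □

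We now analyze step 3 on a fan of direction $R$; the other direction is symmetric. We use the following consequence of projectivity.

> (∗) If $pa(v)<w<v$, then $w$ is a proper descendant of $pa(v)$, and no word at or after $v$ depends on $w$.

The first part holds because the subtree of $pa(v)$ is an interval. If the second part failed, the subtree of $w$ would contain $v$, and hence $pa(v)$, contradicting the first.

**The true head is always on the stack.** The stack is ordered by position. We claim that when $v$ is reached, the stack contains every earlier word of the fan on which $v$ or a later member depends. This holds initially. If it holds at $v$, the search stops at or above $pa(v)$. By (∗), no popped word is needed later, so it holds at the next member.

**Tests.** Say that a *test* $(u,w)$ occurs when the search for a dependent of $u$ reaches a word $w\ne u$ with the same counter as $u$. The test *rejects* if their check bits differ. A word is attached wrongly exactly when one of its tests does not reject.

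Each word is pushed onto a word with the recorded head key. Hence the counters along the stack always form a possible sequence of transitions, even after mistakes. By Lemma 2, each rejection is followed by at least $q$ pops before the search tests again or stops. Each member is popped at most once, and the origin is never popped. So all fans together have at most $m/q$ rejections.

**Attachment error.** Condition on all counters and consider one fan. The run is determined by the outcomes of its tests, so we may reveal check bits only when a test involves them.

Consider the first test whose true head is $u$. No earlier test had $u$ as its true head. No earlier test had $u$ as its second word either, since by (∗) $u$ would then have no remaining dependents. So the bit of $u$ is unrevealed, and this test rejects with conditional probability $1/2$.

The expected number of heads that are ever tested is therefore twice the expected number of first tests that reject. Summed over fans, this is at most $2m/q$. Every wrongly attached word has a tested head, and a head has at most $\Delta$ dependents. The expected number of errors is thus at most $2\Delta m/q$.

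**Complete match.** Consider the run in which every test is declared to reject. It attaches every word correctly and depends only on the tree and the counters. By the same count of pops, it has at most $m/q$ tests.

A word is the second word of at most one test, because it is then popped and is a member of only one fan. In each test $(u,w)$, the word $u$ is a proper ancestor of $w$. If we examine the tests in order of increasing depth of $w$, each therefore involves a new fair bit. All of them really reject with probability at least $2^{-m/q}$, and then Algorithm 1 follows this run.

**Re-ranking.** Let $\tau$ be the true tree, and let $\tau'\ne\tau$ be projective. We show that $p(x\mid\tau')>0$ with probability at most $1/q$.

By Lemma 1, this event is impossible unless the two trees have the same root, directions and fans. Suppose they do. Choose a fan on which they differ, and let $v$ be its first member with different heads, $u$ in $\tau$ and $u'$ in $\tau'$. Apply (∗) in the tree where $v$ takes the farther of these heads. In that tree, the nearer head is a proper descendant of the farther one. The path between them uses only arcs into members before $v$, so it is also a path of $\tau$.

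Now $p(x\mid\tau')>0$ requires $u$ and $u'$ to have equal counters. By Lemma 2 this has probability at most $1/q$. A union bound over the $n-1$ false trees completes the proof of (3).

### 7.2 Limits for projective trees

Fix $J\ge1$. A *block* is a chain of $2k$ words, each depending on the previous one, followed by $J$ *probes*. All the probes depend on one chain word, chosen uniformly and independently in each block. Concatenate $B=\lfloor m/(2k+J)\rfloor$ blocks, attaching each to the last probe of the previous block. Any remaining words continue as a chain. The tree is projective and has valence at most $J+1$.

Reveal all hidden states and, for each block, the state of the chosen head. Let $M_i$ be the number of chain words in block $i$ that have this state. Expression (1) depends on a choice of head only through its state. So, given the side information, the choices are independent and the $i$th is uniform over $M_i$ possibilities.

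The choice in block $i$ is independent of everything generated before its probes. Conditioning on that history,

$$\mathbb E[1/M_i\mid\text{history}]=\frac{\text{number of distinct states on the chain}}{2k}\le\frac12 .$$

Thus each probe is attached wrongly with probability at least $1/2$. The whole tree is right with probability at most $\mathbb E\prod_i M_i^{-1}\le2^{-B}$. Taking $J=1$ gives (5). Taking $J=\Delta-1$ gives (4), since $B\ge m/(2(2k+J))$ whenever $B\ge1$.

For (6), take a chain of $L=m-1$ words followed by one probe. The list attaches the probe to each of $n$ distinct, uniformly chosen chain words, and the true tree is uniform in the list. Reveal the same side information. Whenever another listed head shares the true head's state, the conditional error probability is at least $1/2$.

States occurring fewer than $L/(2k)$ times cover at most half the chain. So with probability at least $1/2$, at least $L/(2k)-1\ge L/(4k)$ other chain words share the true head's state. The other $n-1$ listed heads then miss all of these with probability at most $(1-1/(4k))^{n-1}$. This proves (6), and with it Theorem 3.1.

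### 7.3 Guarantees for non-projective trees

We may assume $\eta\le1/12$, since otherwise the guarantees in (7) and (8) are trivial. Take $b=\lfloor\log_2k\rfloor-1$. The model then has at most $k$ states, and $2^b>k/4$. Choose $s$ with

$$\frac{\Delta}{2\eta}\le2^s<\frac\Delta\eta=\frac{\eta k}{\ell}.$$

Then $1\le s<b$.

Extend the root's string to an infinite random string. Extend every other string to its $s$ fresh bits followed by its head's extended string. Give bit $i$ of the string of $v$ the *level* $s\cdot\mathrm{depth}(v)-i$. A copied bit keeps its level, so bits of different levels are different independent variables. Consider distinct words $u$ and $w$.

- If their depths differ, compare their keys from position $b-s$ down to position $1$. Each bit of the deeper word has a higher level than its counterpart and than all bits examined earlier. The keys therefore agree with probability $2^{s-b}$.
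- If their depths are equal and their lowest common ancestor is $j$ arcs above them, their first $js$ bits are independent. The keys agree with probability at most $2^{-js}+2^{s-b}$. For a given $u$, there are at most $\Delta^j$ such words $w$.

The parser can err at $v$ only if one of at most $2\ell$ other words has the same key as $pa(v)$. Since $\Delta2^{-s}\le2\eta\le1/6$, this has probability at most

$$2\ell\,2^{s-b}+\sum_{j\ge1}(\Delta2^{-s})^j\le8\eta+4\eta .$$

This proves the guarantee in (7). A union bound over words proves the one in (8).

For (9), use the identifier scheme from the introduction. Each word draws an independent uniform key from $Q=\lfloor\sqrt{k/2}\rfloor$ values, and each non-root word also displays its head's key. This takes $Q^2+Q\le k$ states. A false tree with a different root has probability zero. Any other false tree has positive probability only if two fixed distinct words have equal keys, which happens with probability $1/Q$. A union bound finishes the argument.

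### 7.4 Limits for non-projective trees

All arcs in this section have direction $R$. Fix an arbitrary $k$-state model, write $t=t_R$, and fix a threshold $\lambda>0$.

**Definition 1.** *The* region *of a state $a$ is*

$$S(a)=\{(y,\xi):\ y\in\{1,\dots,k\},\ 0\le\xi<t(y\mid a)\}.$$

*We write $|\cdot|$ for counting measure in $y$ times length in $\xi$. Thus $|S(a)|=1$, and the first coordinate of a uniform point of $S(a)$ has law $t(\cdot\mid a)$.*

**Definition 2.** *Given a state $g$, draw $a\sim t(\cdot\mid g)$ and then $y\sim t(\cdot\mid a)$. The state $g$ is* heavy *if $t(y\mid a)>\lambda$ with probability at least $1/4$. Otherwise it is* light.

The next two lemmas show that light states lead to overlapping regions, and heavy states lead to siblings with equal states.

**Lemma 3.** *Let $g_1,\dots,g_N$ be light states, not necessarily distinct. Draw $a_i,a_i'\sim t(\cdot\mid g_i)$, all independently, and then draw each $z_i$ uniformly from $S(a_i)$. Let $X$ count the $z_i$ that lie in $W=\bigcup_jS(a_j')$. With $\theta=N/(4k\lambda)$,*

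$$\mathbb EX\ge\tfrac N2\phi(\theta),\qquad\Pr(X>0)\ge\tfrac18\phi(N\theta).$$

*Proof.* Let $f_i(z)=\Pr(z\in S(a_i))$. This is the density of $z_i$, and it also equals $\Pr(z\in S(a_i'))$. Put $f=\sum_if_i$, so that $\int f=N$.

By lightness, the set $\{\xi>\lambda\}$ has $f$-mass at most $N/4$. Its complement has measure at most $k\lambda$, so the part of the complement where $f<\theta$ has $f$-mass at most $\theta k\lambda=N/4$. Hence $\Gamma=\{f\ge\theta\}$ satisfies

$$\int_\Gamma f\ge N/2.\tag{10}$$

For each $z$ we have $\Pr(z\in W)=1-\prod_j(1-f_j(z))\ge\phi(f(z))$. Since $W$ is independent of the $z_i$,

$$\mathbb EX\ge\int f\,\phi(f)\ge\tfrac N2\phi(\theta).$$

If $\int_{f>1}f\ge N/4$, then $\Pr(X>0)\ge\mathbb EX/N\ge\phi(1)/4\ge1/8$, and we are done. Otherwise $\Gamma\cap\{f\le1\}$ has $f$-mass at least $N/4$. On this set $\phi(f)\ge f/2$, so $\mathbb E|W\cap\Gamma|\ge N/8$. The $z_i$ are independent and $|W|\le N$, so (2) gives

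$$\Pr(X>0\mid W)\ge\phi\Big(\int_Wf\Big)\ge\phi(\theta|W\cap\Gamma|)\ge\frac{|W\cap\Gamma|}{N}\,\phi(N\theta).$$

Taking expectations completes the proof. □

**Lemma 4.** *Let $g_1,\dots,g_J$ be heavy states, not necessarily distinct. Independently for each $j$, draw $a_j\sim t(\cdot\mid g_j)$, and then draw $y_{j1},\dots,y_{j\nu},y_{j1}',\dots,y_{j\nu}'$ independently from $t(\cdot\mid a_j)$. Put $N=J\nu$, and let $X$ count the pairs $(j,i)$ with $y_{ji}\in\{y_{j1}',\dots,y_{j\nu}'\}$. Then $\mathbb EX\ge\frac N4\phi(\nu\lambda)$. Moreover, with probability at least $\frac14\phi(N\nu\lambda)$, either $X>0$ or $y_{ji}=y_{ji'}$ for some $j$ and some $i\ne i'$.*

*Proof.* Let $H$ count the pairs with $t(y_{ji}\mid a_j)>\lambda$. By heaviness, $\mathbb EH\ge N/4$. Condition on all $a_j$ and $y_{ji}$. Each of these $H$ pairs is counted by $X$ with probability at least $\phi(\nu\lambda)$, which proves the first claim.

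If the $y_{ji}$ are distinct within each group $j$, their probabilities add within that group. Then $X>0$ has conditional probability at least $\phi(H\nu\lambda)\ge\frac HN\phi(N\nu\lambda)$. If they are not distinct, the stated event has already occurred. Taking expectations proves the second claim. □

**The tree distribution.** Let $D$ be the largest even integer not exceeding $\min\{\Delta,\ell/3\}$. Put $G=\lfloor\ell/(3D)\rfloor$ and $r=GD/2$. Then

$$D\ge\max\{2,\Delta/6\},\qquad \ell/6\le GD\le\ell/3.$$

A block is *direct* or *indirect*, according to a fair coin. From left to right it contains:

1. a chain of $G$ *spine words*;
2. $G$ *anchors*, the $j$th depending on the $j$th spine word;
3. in an indirect block only, $G$ *relays*, the $j$th depending on the $j$th anchor;
4. $G$ groups of $D$ *hosts*, the $j$th group depending on the $j$th relay if there is one, and otherwise on the $j$th anchor;
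5. $r$ *probes*, attached to the $2r$ hosts by a uniformly random injection;
6. in a direct block only, a chain of $G$ filler words hanging from the last probe.

A block has $3G+3r\le3GD\le\ell$ words. Concatenate $B=\lfloor m/\ell\rfloor\ge m/(2\ell)$ independent blocks, joining their spines into one chain. Any remaining words form a chain hanging from the last word of the last block. Every resulting tree lies in $\mathcal N_m(\Delta,\ell)$.

**Side information.** Reveal the block types and all hidden states. For each probe $v$, also reveal a number $\xi_v$ drawn uniformly from $[0,t(h_v\mid h_{pa(v)}))$. Given its head's state, the point $z_v=(h_v,\xi_v)$ is then uniform on $S(h_{pa(v)})$.

Call a probe $v$ *compatible* with a host $u$ of its block if $z_v\in S(h_u)$. The joint density of the injections and the side information depends on the injections only through

$$\prod_{\text{probes }v}\mathbf 1[z_v\in S(h_{pa(v)})].$$

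So, given the side information, the injections of different blocks are independent, and each is uniform over the compatible injections.

Call a probe *movable* if it is compatible with a host that has no probe. Call a block *ambiguous* if it has at least two compatible injections. Even given the heads of all other probes, a movable probe has at least two equally likely heads. Therefore every parser satisfies

$$\mathbb E[\text{wrong heads}]\ge\tfrac12\mathbb E[\text{movable probes}],\qquad \Pr(\text{complete match})\le\mathbb E\,2^{-A},\tag{11}$$

where $A$ is the number of ambiguous blocks.

**One block.** Set $\lambda=\eta/\Delta$. Condition on the states of all spine words and anchors. These are independent of the block types and injections, and given them the blocks are independent.

Fix a block. It has a set $K$ of at least $G/2$ anchors whose states are all light or all heavy. Call the block *suitable* if it is direct in the light case, or indirect in the heavy case. This has probability $1/2$.

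Call a group of hosts *balanced* if at least $D/4$ of them have probes and at least $D/4$ do not. The number with probes is hypergeometric, with integer mean $D/2$ and variance at most $D/4$. By Chebyshev's inequality, a group is unbalanced with probability at most

$$\frac{D/4}{(\lfloor D/4\rfloor+1)^2}\le\frac12.$$

Among the groups below $K$, the balanced fraction thus has mean at least $1/2$, and so is at least $1/4$ with probability at least $1/3$. The type and the injection are independent. Hence, with probability at least $1/6$, the block is suitable and has at least $G/8$ balanced groups below $K$.

Condition on a type and an injection for which this happens. From each of these balanced groups, select $\nu=\lceil D/4\rceil$ hosts with probes and $\nu$ hosts without. Let $N$ be the total number of selected hosts with probes. Then

$$N\ge\frac{GD}{32}\ge\frac{\ell}{192},\qquad \frac{N}{4k\lambda}\ge\frac{\eta}{768},\qquad \nu\lambda\ge\frac{\eta}{24}.$$

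In the light case, pair each selected host that has a probe with a different selected host of the same group that has none. Their states are the $a_i$ and $a_i'$ of Lemma 3, and the probes' points are the $z_i$. Every probe counted by $X$ is movable, and a movable probe makes the block ambiguous.

In the heavy case, apply Lemma 4. The $a_j$ are the states of the relays, and the $y_{ji}$ and $y_{ji}'$ are the states of the selected hosts with and without probes. Each pair counted by $X$ gives a movable probe. If two hosts with probes have equal states, their probes can be exchanged, so the block is again ambiguous.

In both cases, the conditional expected number of movable probes is at least $\frac N4\phi(\eta/768)$. The conditional probability of ambiguity is at least $\frac18\phi(N\eta/768)$. Now average over types and injections, and use (2). For an absolute constant $\gamma_0>0$, and whatever the states of the spine words and anchors,

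$$\mathbb E[\text{movable probes in the block}]\ge\gamma_0\ell\min\{1,\eta\},\qquad \Pr(\text{ambiguous})\ge\gamma_0\min\{1,\ell\eta\}.$$

**All blocks.** By (11) and $B\ge m/(2\ell)$, the expected fraction of wrong heads is at least $\frac{\gamma_0}4\min\{1,\eta\}$. By the conditional independence of the blocks,

$$\mathbb E\,2^{-A}\le\Big(1-\tfrac{\gamma_0}2\min\{1,\ell\eta\}\Big)^B\le\exp\Big(-\tfrac{\gamma_0}4\,m\min\{\eta,1/\ell\}\Big).$$

This proves (7) and (8) with $\gamma=\gamma_0/4$.

**Re-ranking.** Set $\lambda=1/(2\sqrt k)$, so that $1/(4k\lambda)=\lambda$. Choose between two lists by a fair coin. In the first, the root has $n$ hosts as dependents. In the second, the root has one relay, which has $n$ hosts. A single probe follows the hosts, and any remaining words hang from it in a chain. The $n$ trees of a list attach the probe to the $n$ different hosts, and the true tree is uniform among them.

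Reveal the states and the probe's point $z$. As before, the true head is then uniform over the compatible hosts. So the error probability is at least half the probability that a false host is compatible. Condition on the root's state.

- If it is light, consider the first list. By (10) with $N=1$, we have $f_1(z)\ge\lambda$ with probability at least $1/2$. Given $z$, each false host is compatible independently with probability $f_1(z)$.
- If it is heavy, consider the second list. With probability at least $1/4$, the true host's state has probability more than $\lambda$ given the relay's state. Each false host then independently takes that same state with probability more than $\lambda$.

The relevant list is chosen with probability $1/2$. The error probability is therefore at least $\frac12\cdot\frac12\cdot\frac14\,\phi((n-1)\lambda)$. This proves (9), and with it Theorem 4.1.

### 7.5 The number of states for complete match

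The projective part of Corollary 4.2 follows from (3) and (5). For $\mathcal N_m(\Delta,m)$, inequality (8) with $\ell=m$ shows that any $k\ge144\Delta m^3/(1-\alpha)^2$ suffices.

For necessity, fix an integer $M$ with $e^{-\gamma M}<\alpha$, and suppose $m\ge6M$. Put $\ell=\lfloor m/M\rfloor\ge m/(2M)$ and $\Delta'=\min\{\Delta,\ell\}\ge\Delta/(2M)$. The class $\mathcal N_m(\Delta',\ell)$ is contained in $\mathcal N_m(\Delta,m)$. Applying (8) to it, with $\eta=\sqrt{\Delta'\ell/k}$, gives

$$\alpha\le\exp\big(-\gamma\min\{m\eta,\ m/\ell\}\big).$$

Since $m/\ell\ge M$, the minimum must be $m\eta$. Therefore $k\ge\gamma^2m^2\Delta'\ell/\ln^2(1/\alpha)=\Omega(\Delta m^3)$. □
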